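\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\rd}{{\rm d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{A short derivation of the mesoscopic density correlation of complex random band matrices in dimensions 1 and 2}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Louis's formulas for the correlation of local densities of states of random band matrices in dimensions $d=1,2$. The matrices are complex Hermitian of width $W$, with symmetrically distributed subexponential entries. The densities are taken at separated bulk energies and smoothed by Schwartz functions on a scale $\eta\gg W^{-d/3}$. The proof uses the local semicircle law and Poisson summation, and no diagrammatic expansion. In dimension $2$ we correct the original formula: its error bound holds once three explicit lower-order terms are added.
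\end{abstract}

\section{Introduction}
A random band matrix describes a quantum particle that hops with random amplitudes, over distances of order $W$, between the $N=L^d$ sites of the torus $\mathbb{T}=[-L/2,L/2)^d\cap\mathbb{Z}^d$. We take $d\in\{1,2\}$. Let $H=(H_{xy})_{x,y\in\mathbb{T}}$ be Hermitian with independent upper triangular entries, and let
\[
S_{xy}:=\E|H_{xy}|^2=\frac1{M-1}f\Big(\frac{[x-y]_L}{W}\Big),\qquad M:=\sum_{x\in\mathbb{T}}f\Big(\frac xW\Big),\qquad \cI:=\frac{M}{M-1}.
\]
Here $[x]_L$ is the representative of $x$ in $\mathbb{T}$. The profile $f\geqslant0$ is even, bounded and piecewise $C^1$, with positive integral, and $|\nabla f|$ and $(1+|x|^{4+c_1})f$ are integrable for some $c_1\in(0,1]$. Each $H_{xy}$ has the same law as $-H_{xy}$, and the variables $S_{xy}^{-1/2}H_{xy}$ have uniformly subexponential tails. We work in the complex class: $\E H_{xy}^2=0$ for $x\neq y$.

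Fix real Schwartz functions $\phi_1,\phi_2$ of integral $2\pi$ and two energies $E_1<E_2$. Write $\langle X\rangle=\E X$ and $\langle X;Y\rangle=\E XY-\E X\,\E Y$. The local densities of states and their correlation are
\[
Y_j:=\frac1{N\eta}\Tr\phi_j\Big(\frac{H/2-E_j}{\eta}\Big),\qquad \mathcal{C}:=\frac{\langle Y_1;Y_2\rangle}{\langle Y_1\rangle\langle Y_2\rangle}.
\]
Put $\omega=E_2-E_1$, $E=(E_1+E_2)/2$ and $\nu=\frac2\pi\sqrt{1-E^2}$. We let $W$ and $L/W$ tend to infinity, subject to
\begin{equation}\label{hyp}
M^{-1/3+\tau}\leqslant\eta\leqslant M^{-\tau}\omega,\qquad \omega\leqslant c_*,\qquad |E_1|,|E_2|\leqslant1-\kappa,\qquad L\leqslant W^C.
\end{equation}
The constants $\tau,\kappa,C>0$ are arbitrary, and $c_*>0$ is small depending on $\kappa$. We assume that the covariance of the profile is scalar, and define $\cD$ and $Q$ by
\[
\frac12\sum_{x\in\mathbb{T}}\frac{x_jx_k}{W^2}S_{x0}=\cD\delta_{jk},\qquad Q:=\frac1{32\cD^2}\sum_{x\in\mathbb{T}}\frac{|x|^4}{W^4}S_{x0}.
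\]
As in \cite{L}, the answer is expressed through
\[
u:=\big|1-e^{i(\arcsin(E_1+i\eta)-\arcsin(E_2-i\eta))}\big|,\qquad b:=\frac{u}{\cD h^2},\qquad\text{where } h:=\frac{2\pi W}{L}.
\]
Up to a bounded factor, $b$ is the ratio of $\omega$ to the Thouless energy $W^2/L^2$.

Erd\H{o}s and Knowles \cite{EK1,EK2} reduced $\mathcal{C}$ to a deterministic trace by a long diagrammatic expansion, and evaluated this trace in the diffusive regime $\eta\gg W^2/L^2$. Starting from their reduction and their asymptotics, Louis \cite[Theorem 1.1]{L} found the crossover function in dimension $1$ and an oscillating term in dimension $2$. She obtains the latter from Jacobi's two-squares identity, the Abel--Plana formula and a saddle point analysis. Our purpose is to give a simpler proof of her theorem, in the following form.

\begin{theorem}\label{Th}
For the model and test functions above, and under \eqref{hyp}, the following holds.\\
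(i) Let $d=1$ and $b>0$. With $t=\pi\sqrt{b/2}$ and $\Delta=\sinh^2t+\sin^2t$,
\begin{align*}
\mathcal{C}={}&-\frac{1}{16(\pi\nu)^{5/2}\sqrt{\cD}\,\omega^{3/2}LW}\left(\frac{\sinh2t+\sin2t}{\Delta}+2t\,\frac{\sinh2t\,\sin2t}{\Delta^2}\right)\\
&+O\left(\Big(1+\frac{\eta}{\omega^2}\Big)\Big(\frac1{\sqrt\omega\,LW}+\frac1{\omega L^2}\Big)\right).
\end{align*}
(ii) Let $d=2$ and $b\geqslant1$. Then
\[
\mathcal{C}=-\frac1{2\pi^5\cD\nu^4L^2W^2}\left[\frac{L^2}{\pi\cD W^2}\Omega(b)-(Q-1)|\log\omega|+O\Big(1+\frac{\eta^2}{\omega^3}+\frac{L^2}{W^2}e^{-6\sqrt b}\Big)\right],
\]
where $\Omega(b):=-2\re\big(K_1(2\pi\sqrt{ib})/\sqrt{ib}\big)$ and $K_1$ is the modified Bessel function. Moreover,
\begin{equation}\label{Omega}
\Omega(b)=e^{-\pi\sqrt{2b}}\left[\sum_{j=0}^3\frac{a_j}{(2\pi)^j}\,b^{-3/4-j/2}\sin\Big(\pi\sqrt{2b}+\frac{(2j-1)\pi}{8}\Big)+O(b^{-11/4})\right]
\end{equation}
with $(a_0,a_1,a_2,a_3)=(1,\frac38,-\frac{15}{128},\frac{105}{1024})$.
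\end{theorem}

Since $6>\pi\sqrt2$, every error term here is bounded by those of \cite{L}. There is one necessary change. In \cite{L} only the term $j=0$ of \eqref{Omega} is kept, with the same remainder $O(b^{-11/4})$. That statement is false: with one term the correct remainder is $O(b^{-5/4})$ (Remark~\ref{rem}).

We have also fixed two points that \cite{L} does not spell out. Its constants are those of the complex class, since the real symmetric case carries a factor $2$ \cite{EK2}. Its test functions are smooth and rapidly decaying, and we take smoothness to include bounded derivatives, which makes them Schwartz functions.

Section~\ref{calc} evaluates the trace. Writing the eigenvalues of $S/\cI$ as $e^{-s}$ yields the main lattice sum and the logarithm in a single Taylor expansion, and Poisson summation then yields the oscillation. This use of Poisson summation is classical for Epstein zeta functions. Kravtsov and Lerner \cite{KL} applied it to the same sum in the physics literature and found the factor $e^{-\pi\sqrt{2b}}$.

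The reduction to the trace is proved in the Appendix. We do not quote it from \cite{EK2}, where general entries are covered only for $\eta\gg M^{-1/7}$ \cite[Theorem 2.10]{EK2}. The only theorem on random matrices that we use is the local semicircle law of \cite{EKYY}, in its entrywise and averaged forms.

\section{Computation of the correlation function}\label{calc}
We write $A\lesssim B$ for $A=O(B)$, and $A\asymp B$ if also $B\lesssim A$. The stochastic matrix $P:=S/\cI$ has eigenvalues $\lambda(q)=\sum_xP_{x0}\cos(q\cdot x/W)$, $q\in h\mathbb{T}$. We use the following elementary facts on the profile \cite[Section 2.4 and Lemma B.1]{EK2}. One has $M\asymp W^d$, $\cD\asymp1$ and $Q\lesssim1$. For each $\epsilon>0$ there is $c_\epsilon>0$ with $|\lambda(q)|\leqslant1-c_\epsilon$ for $|q|\geqslant\epsilon$. Finally,
\begin{equation}\label{taylor}
\cI\lambda(q)=\cI-\cD|q|^2+\mathcal{Q}(q)+O(|q|^{4+c_1}),\qquad \mathcal{Q}(q):=\frac1{24}\sum_xS_{x0}\Big(\frac{q\cdot x}{W}\Big)^4.
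\end{equation}
Fix $\epsilon\leqslant1$ so small that $\lambda(q)\geqslant1/2$ and $1-\lambda(q)\asymp|q|^2$ for $|q|\leqslant\epsilon$.

Errors will be measured by
\[
\cE:=\omega^{-1}+h^{-d}\omega^{d/2-1}\gtrsim h^{-d}\asymp N/M.
\]
Separating $q=0$ and comparing the other terms with an integral gives, for sums over $h\mathbb{Z}^d$,
\begin{equation}\label{sums}
\sum_{q}(|q|^2+\omega)^{-j}\lesssim\omega^{1-j}\cE\quad(j=2,3),\qquad \sum_{|q|\leqslant1}(|q|^2+\omega)^{-j}\lesssim\cE\quad(0<j\leqslant1),
\end{equation}
except that an extra factor $|\log\omega|$ appears when $d=2$ and $j=1$.

Let $|a|\leqslant1$, $a\neq1$. Then $|1-a\lambda|\geqslant1-|\lambda|$ and $|1-a\lambda|\geqslant|1-a|-(1-\lambda)$, so
\begin{equation}\label{gap}
|1-a\lambda(q)|\gtrsim|1-a|+\min(|q|^2,1).
\end{equation}
The trace that governs the correlation is
\begin{equation}\label{T}
\cT(a):=\Tr\frac{aP}{(1-aP)^2}=\sum_{|q|\leqslant\epsilon}\frac{a\lambda(q)}{(1-a\lambda(q))^2}+O(h^{-d}).
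\end{equation}
Indeed, each omitted term is $a\lambda+O(\lambda^2)$, while $\Tr P$, $\Tr P^2$ and the number of retained terms are all $O(h^{-d})$. By \eqref{sums} and \eqref{gap},
\begin{equation}\label{Tbound}
|\cT(a)|\lesssim\cE/\omega\quad\text{if }|1-a|\gtrsim\omega,\qquad|\cT(a)|\lesssim\cE\quad\text{if }|1-a|\gtrsim1.
\end{equation}

For $|x_1|,|x_2|\leqslant M^{\tau/3}$ set
\[
\theta:=\arcsin\frac{E_2+\eta x_2}{\sqrt{\cI}}-\arcsin\frac{E_1+\eta x_1}{\sqrt{\cI}},\qquad\delta:=\omega+\frac\eta\omega(1+|x_1|+|x_2|).
\]
Let $\Av$ denote integration over this square against $(2\pi)^{-2}\phi_1(x_1)\phi_2(x_2)\,\rd x_1\rd x_2$. Then $\Av1=1+O(M^{-A})$ for every $A$, and $\Av O(\delta)=O(\omega+\eta/\omega)$. Since $\arcsin'E=2/(\pi\nu)$,
\begin{equation}\label{u}
u=\frac{2\omega}{\pi\nu}\big(1+O(\omega+\eta/\omega)\big),\qquad\theta=u(1+O(\delta)).
\end{equation}
As $c_*$ is small, we may assume $0.9u\leqslant\theta\leqslant1.1u$. The next statement is proved in the Appendix.

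\begin{proposition}\label{cov}
Under the assumptions of Theorem~\ref{Th},
\[
\mathcal{C}=\frac{2}{\pi^4\nu^4N^2}\Big(\Av\re\cT(e^{-i\theta})+O(\cE)\Big).
\]
\end{proposition}

We evaluate the trace in both dimensions at once. Let $\cS_d(\xi):=\sum_{n\in\mathbb{Z}^d}(|n|^2+\xi)^{-2}$ and $\beta:=\theta/(\cD h^2)$, so that $\beta=b(1+O(\delta))$.

\begin{proposition}\label{trace}
If $d=1$, or if $d=2$ and $b\geqslant1$, then
\[
\cT(e^{-i\theta})=\frac{\cS_d(i\beta)}{(\cD h^2)^2}+\mathbf{1}(d=2)\,\frac{\pi(Q-1)}{\cD h^2}|\log\omega|+O(\cE).
\]
\end{proposition}

\begin{proof}
For $|q|\leqslant\epsilon$ write $\lambda(q)=e^{-s}$. By \eqref{taylor}, $s\asymp|q|^2$ and
\[
s=\cD|q|^2-p(q)+O\big(|q|^{4+c_1}+|q|^2/M\big),\qquad p(q):=\mathcal{Q}(q)-\tfrac12\cD^2|q|^4.
\]
Put $\xi_q=\cD|q|^2+i\theta$, so that $|\xi_q|\asymp|q|^2+\omega$. The summand in \eqref{T} equals
\[
\frac1{4\sinh^2\frac{s+i\theta}2}=\frac1{(s+i\theta)^2}+O(1)=\frac1{\xi_q^2}+\frac{2p(q)}{\xi_q^3}+O\Big(|\xi_q|^{c_1/2-1}+\frac1{M|\xi_q|^2}\Big).
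\]
The errors sum to $O(\cE)$, by \eqref{sums} and $M\omega\geqslant1$. Extending the sum of $\xi_q^{-2}$ to all of $h\mathbb{Z}^d$ costs $O(h^{-d})$ and gives the first term of the claim. For $d=1$ the terms $2p(q)\xi_q^{-3}=O(|\xi_q|^{-1})$ also sum to $O(\cE)$.

Let $d=2$. The gradient of $2p(q)\xi_q^{-3}$ is $O(|\xi_q|^{-3/2})$. Since $b\geqslant1$ gives $h^2\lesssim\omega$, the size of $\xi_q$ varies by a bounded factor on each lattice cell. Replacing the sum by an integral therefore costs $O(h^{-2}(1+h/\sqrt\omega))=O(\cE)$. The mean of $\cos^4$ is $3/8$, so the mean of $p$ on the circle $|q|=r$ is $\frac12(Q-1)\cD^2r^4$. Hence
\[
\frac1{h^2}\int_{|q|\leqslant\epsilon}\frac{2p(q)}{\xi_q^3}\,\rd q=\frac{\pi(Q-1)}{\cD h^2}\int_0^{\cD\epsilon^2}\frac{v^2\,\rd v}{(v+i\theta)^3}=\frac{\pi(Q-1)}{\cD h^2}\big(|\log\omega|+O(1)\big).\qedhere
\]
\end{proof}

\subsection{Dimension 1}
\begin{proof}[Proof of Theorem~\ref{Th}(i)]
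By \eqref{sums}, the $\theta$-derivative of $\sum_q\xi_q^{-2}$ is $O(\cE/\omega^2)$. Replacing $\beta$ by $b$ in Proposition~\ref{trace} thus costs $O(\delta\cE/\omega)$, and Proposition~\ref{cov} gives
\[
\mathcal{C}=\frac2{\pi^4\nu^4L^2}\left(\frac{\re\cS_1(ib)}{(\cD h^2)^2}+O\Big(\Big(1+\frac\eta{\omega^2}\Big)\cE\Big)\right).
\]
As in \cite{L}, we differentiate $\sum_n(n^2+\xi)^{-1}=\pi\xi^{-1/2}\coth(\pi\sqrt\xi)$ to get
\[
\cS_1(\xi)=\frac{\pi}{2\xi^{3/2}}\coth(\pi\sqrt\xi)+\frac{\pi^2}{2\xi}\big(\coth^2(\pi\sqrt\xi)-1\big).
\]
At $\xi=ib$ we have $\coth(\pi\sqrt\xi)=(\sinh2t-i\sin2t)/(2\Delta)$, whence
\[
\frac{\re\cS_1(ib)}{(\cD h^2)^2}=-\frac{\pi}{4\sqrt{2\cD}\,h\,u^{3/2}}\left(\frac{\sinh2t+\sin2t}{\Delta}+2t\,\frac{\sinh2t\,\sin2t}{\Delta^2}\right).
\]
This quantity is $O(\cE/\omega)$ by \eqref{sums}. By \eqref{u} we may therefore replace $u^{3/2}$ by $(2\omega/(\pi\nu))^{3/2}$ within the same error. This is the stated formula.
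\end{proof}

\subsection{Dimension 2}
We use two standard facts \cite[10.32.10 and 10.40.2]{DLMF}: for $\xi,r>0$, and for $|z|\geqslant1$ with $\re z\geqslant0$,
\begin{equation}\label{K}
\int_0^\infty e^{-\xi v-r^2/v}\,\rd v=\frac{2r}{\sqrt\xi}K_1(2r\sqrt\xi),\qquad K_1(z)=\sqrt{\frac\pi{2z}}\,e^{-z}\Big(\sum_{j=0}^3\frac{a_j}{z^j}+O(|z|^{-4})\Big).
\end{equation}

\begin{proposition}\label{bessel}
For $\xi\in\mathbb{C}\setminus(-\infty,0]$,
\[
\cS_2(\xi)=\frac\pi\xi+J(\xi),\qquad J(\xi):=\frac{2\pi^2}{\sqrt\xi}\sum_{k\in\mathbb{Z}^2\setminus\{0\}}|k|\,K_1(2\pi|k|\sqrt\xi).
\]
\end{proposition}

\begin{proof}
For $\xi>0$, Poisson summation for the Gaussian gives
\[
\cS_2(\xi)=\int_0^\infty ve^{-\xi v}\sum_{n\in\mathbb{Z}^2}e^{-v|n|^2}\,\rd v=\pi\sum_{k\in\mathbb{Z}^2}\int_0^\infty e^{-\xi v-\pi^2|k|^2/v}\,\rd v,
\]
and \eqref{K} applies. Both sides of the claim are holomorphic in the slit plane.
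\end{proof}

\begin{proof}[Proof of Theorem~\ref{Th}(ii)]
Here $h^{-2}\asymp b/\omega$ and $\cE\asymp h^{-2}$. The term $\pi/(i\beta)$ is imaginary, so $\re\cS_2(i\beta)=\re J(i\beta)$.

We first replace $\beta$ by $b$. By \eqref{K}, $J=O(e^{-\pi\sqrt{2v}})$ on the disc of radius $1/4$ around $iv$, for $v\geqslant0.9$. By Cauchy's estimate, $J'(iv)$ obeys the same bound. Since $\pi\sqrt{1.8}>4$, it follows that $|J(i\beta)-J(ib)|\lesssim\delta e^{-4\sqrt b}$. After averaging, the replacement changes the trace by at most a constant times
\[
h^{-4}\Big(\omega+\frac\eta\omega\Big)e^{-4\sqrt b}\leqslant h^{-4}\Big(\omega e^{-4\sqrt b}+\frac{\eta^2}{\omega^2}e^{-2\sqrt b}+e^{-6\sqrt b}\Big)\lesssim h^{-2}\Big(1+\frac{\eta^2}{\omega^3}+h^{-2}e^{-6\sqrt b}\Big).
\]
In $\re J(ib)$, the four vectors with $|k|=1$ contribute $-4\pi^2\Omega(b)$. The others have $|k|\geqslant\sqrt2$ and contribute $O(e^{-2\pi\sqrt b})$. Propositions~\ref{cov} and~\ref{trace} now give the formula for $\mathcal{C}$. Finally, \eqref{Omega} is \eqref{K} at $z=2\pi\sqrt b\,e^{i\pi/4}$.
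\end{proof}

\begin{remark}\label{rem}
Take $L\asymp W^{9/8}$ and $\eta=W^{-1/2}$. Let $b\to\infty$ with $b\leqslant\log W$ and $\sin(\pi\sqrt{2b}+\pi/8)=1$. One of the errors in the bracket of \cite[Theorem 1.1(ii)]{L} is $(L/W)^2e^{-\pi\sqrt{2b}}b^{-11/4}$, and all the others are then $O(W^{-c}(L/W)^2)$ for some $c>0$. The term $j=1$ of \eqref{Omega} contributes an amount of order $(L/W)^2e^{-\pi\sqrt{2b}}b^{-5/4}$, which is much larger than all of them. So it cannot be omitted.
\end{remark}

\begin{corollary}
In the setting of Theorem~\ref{Th}(ii), fix $|E|\leqslant1-2\kappa$ and suppose that $\eta\leqslant M^{-\tau}W^2/L^2$. As $\omega$ increases, $\mathcal{C}$ changes sign at least $c\log(L/W)$ times, for some $c>0$.
\end{corollary}

\begin{proof}
Let $1\leqslant b\leqslant(\log(L/W))^2$. Then $\eta/\omega\lesssim M^{-\tau}$ and $L/W\leqslant M^{1/6}$. After division by $L^2/W^2$, all terms of the bracket except the first are therefore $O((W/L)^{c'}+e^{-6\sqrt b})$, for some $c'>0$. At $\sqrt{2b}=k+5/8$, with $k$ a large integer, $(-1)^k\Omega(b)\asymp k^{-3/2}e^{-\pi k}$. This dominates for $k$ up to a small multiple of $\log(L/W)$.
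\end{proof}

\section*{Appendix}
We prove Proposition~\ref{cov} by the cumulant method \cite{KKP,HK}. The outline is the one used by Li and Xu \cite{LX} when all variances are of order $1/N$, and the equation of Step 2 is an averaged form of that in \cite{EKYY2}. For band matrices the errors must be linear in $N$. We achieve this in Step 1 by using one identity twice.

Dividing $H$, $E_j$ and $\eta$ by $\sqrt{\cI}$ preserves $\mathcal{C}$. It changes $\omega$ and $\nu$ by factors $1+O(1/M)$, which is harmless by \eqref{Tbound}. So we take $\cI=1$ and $S=P$.

Put $\sigma=\eta M^{-\tau/3}$, so that $M\sigma^3\gtrsim M^{2\tau}$. The spectral parameters $z,w$ will lie within $O(\omega)$ of $2E$ and satisfy $|\im z|\asymp|\im w|\asymp\sigma$ and $|z-w|\gtrsim\omega$. Let $m$ be the root of $m^2+zm+1=0$ with $|m|<1$, and set
\[
G=(H-z)^{-1},\qquad X=\Tr G,\qquad g_x=G_{xx}-m,\qquad\mu=\frac{\partial_zm}{m}=-\frac1{z+2m}=O(1).
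\]
A tilde means that $z$ is replaced by $w$. From $(m-\wt m)(1-m\wt m)=m\wt m(z-w)$ we get $|1-m\wt m|\gtrsim\omega$. Steps 1 and 2 will show that
\begin{equation}\label{main}
\langle X;\wt X\rangle=\mu\wt\mu\,\cT(m\wt m)+O(\cE).
\end{equation}

\paragraph{The local law.}
Write $Z\prec B$ if, for all $\gamma,A>0$, $\mathbb{P}(|Z|>M^\gamma B)\leqslant M^{-A}$ for large $M$, uniformly in all indices. Our resolvent expressions are bounded by powers of $M$. Hence such bounds pass to expectations, and the exceptional events can be ignored. We use
\begin{equation}\label{law}
G_{xy}-m\delta_{xy}\prec\frac1{\sqrt{M\sigma}},\qquad\sum_xt_xg_x\prec\frac1{M\sigma},
\end{equation}
for deterministic weights with $|t_x|\lesssim1/M$ and $\sum_x|t_x|\lesssim1$. These are Theorems 2.3 and 4.6 of \cite{EKYY}. The latter is applied to the weight matrix $(t_{y-x})$, which commutes with $S$.

Those theorems take this form once $\|(1-m^2S)^{-1}\|_{\ell^\infty\to\ell^\infty}\lesssim\log N$ for $|\re z|\leqslant2-\kappa$, $0<\im z\leqslant10$. We check this as in \cite[Appendix A]{EKYY}. In that region $|1-m^2|\gtrsim1$. By \eqref{gap}, $V=(1+m^2S)/2$ has norm at most $1-c$ on $\ell^2$, and it has norm at most $1$ on $\ell^\infty$. So $(1-m^2S)^{-1}=\frac12\sum_nV^n$ has $\ell^\infty$ norm at most $\sum_n\min(1,\sqrt N(1-c)^n)\lesssim\log N$.

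By \eqref{law} and Cauchy's formula, $(G^2)_{xy}-\delta_{xy}\partial_zm\prec(M\sigma^3)^{-1/2}$. Thus, outside an exceptional event, all entries of $G$ and $G^2$ are $O(1)$. Since $GG^*=G^*G=\im G/\im z$, each row and column of $G$ then has squared norm $O(1/\sigma)$.

Let $\partial_{rs}$ be the derivative in $H_{rs}$ (the Wirtinger derivative if $r\neq s$), so that $\partial_{rs}G_{xy}=-G_{xr}G_{sy}$. For a given pair $(r,s)$, let $\partial^k$ denote any product of $k$ factors $\partial_{rs},\partial_{sr}$, and let $\rho_x=|G_{xr}|+|G_{xs}|+|G_{rx}|+|G_{sx}|$. For $k\geqslant1$ the preceding bounds give
\begin{equation}\label{der}
|\partial^kG_{xy}|\lesssim\rho_x\rho_y,\qquad\rho_x\lesssim1,\qquad\sum_x\rho_x^2\lesssim\frac1\sigma,\qquad|\partial^kX|\lesssim1.
\end{equation}
For the last one, each term of $\partial^kX$ is an entry of $G^2$ times $k-1$ entries of $G$.

\paragraph{Integration by parts.}
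For fixed $\ell$, the cumulant formula \cite[Lemma 7.1]{HK} reads
\begin{equation}\label{ibp}
\E H_{xy}\Phi=S_{xy}\E\,\partial_{yx}\Phi+\E\,\cK_{xy}\Phi+O\big(M^{-\ell/2-1}\sup_H|\partial^{\ell+1}\Phi|\big).
\end{equation}
Here $\cK_{xy}$ is a deterministic linear combination of the operators $\partial^k$ for the pair $(x,y)$, with $3\leqslant k\leqslant\ell$ and coefficients $O(S_{xy}M^{-(k-1)/2})$. The formula is exact for polynomials of degree at most $\ell$, and Taylor's theorem gives the remainder. The other terms of orders $1$ and $2$ vanish because $\E H_{xy}^2=0$ off the diagonal and the laws are symmetric.

Since $\|G\|\lesssim1/\sigma$ and $M\sigma^2\geqslant M^{1/3}$, each $\Phi$ below satisfies $|\partial^k\Phi|\leqslant C_{k,\ell}N\sigma^{-k-3}$ for every Hermitian $H$. The remainder is then $O(N\sigma^{-2}(M\sigma^2)^{-\ell/2-1})$. It is \emph{negligible}, meaning smaller than any prescribed power of $M$ once $\ell$ is large. We omit negligible terms from now on.

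\paragraph{Step 1: reduction to a product of two resolvents.}
Let
\[
R:=\sum_{x,y}\big(S_{xy}g_xg_y-\cK_{xy}G_{yx}\big),\qquad\|F\|_*:=\max_{r,s}\max_{1\leqslant k\leqslant\ell}|\partial^kF|.
\]
We have $N+zX=\sum_{x,y}H_{xy}G_{yx}$ and $\sum_{x,y}S_{xy}G_{xx}G_{yy}=2mX-Nm^2+\sum_{x,y}S_{xy}g_xg_y$. Applying \eqref{ibp} to $\Phi=G_{yx}(F-\E F)$ and summing over $x,y$ therefore gives
\begin{equation}\label{loop}
\mu^{-1}\langle X;F\rangle=\langle R;F\rangle-\sum_{x,y}S_{xy}\E\,G_{yx}\partial_{yx}F+O\Big(\frac NM\E\|F\|_*\Big).
\end{equation}
The last term collects the parts of $\cK_{xy}\Phi$ in which $F$ is differentiated. Take $F=\wt X$, for which $\partial_{yx}F=-\partial_w\wt G_{xy}$. With $U_{xy}:=\E\,G_{xy}\wt G_{yx}$ we obtain
\begin{equation}\label{first}
\mu^{-1}\langle X;\wt X\rangle=\langle R;\wt X\rangle+\partial_w\Tr SU+O(N/M).
\end{equation}

To bound $\langle R;\wt X\rangle$ we use \eqref{loop} again, now at $w$ and with $F=R$. This needs three estimates. First, by Leibniz's rule, \eqref{law} and \eqref{der},
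\[
|\partial^kR|\lesssim\sum_x|(Sg)_x|\rho_x^2+\sum_{x,y}S_{xy}\Big(\rho_x^2\rho_y^2+\frac{\rho_x^2+\rho_y^2}{M}\Big),\qquad\text{so}\qquad\|R\|_*\prec\frac1{M\sigma^2}.
\]
Second, the chain rule gives $\partial_{rs}R=-(GBG)_{sr}$, where $B_{yx}=\partial R/\partial G_{xy}$. Now $\cK_{xy}G_{yx}$ is a polynomial in $G_{xx},G_{xy},G_{yx},G_{yy}$ with coefficients $O(S_{xy}/M)$. So $B-2\,\mathrm{diag}(Sg)$ has absolute row and column sums $O(1/M)$, and $\|B\|\prec1/(M\sigma)$. In terms of the Hilbert--Schmidt norm, $\|G\|_{\rm HS}^2\lesssim N/\sigma$, and hence
\[
\sum_{r,s}|\partial_{rs}R|^2\leqslant\|G\|^2\|B\|^2\|G\|_{\rm HS}^2\prec\frac N{M^2\sigma^5}.
\]
Third, resampling $H_{rs}$ changes this entry by an amount $\prec S_{rs}^{1/2}$. By Taylor's formula to order $\ell$, whose remainder is again negligible, $R$ changes by an amount $\prec M^{-1/2}(|\partial_{rs}R|+|\partial_{sr}R|)+S_{rs}\|R\|_*$. The Efron--Stein inequality bounds the variance by the expected sum of the squares of these changes. Thus
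\[
\E|R-\E R|^2\prec\frac N{M^3\sigma^5},
\]
and likewise for $\wt R$.

We insert these estimates into \eqref{loop} and apply Cauchy--Schwarz to the first two terms on its right side:
\begin{equation}\label{second}
\langle\wt X;R\rangle\prec\frac N{M^3\sigma^5}+\frac1M\Big(\frac N\sigma\cdot\frac N{M^2\sigma^5}\Big)^{1/2}+\frac N{M^2\sigma^2}\lesssim\frac NM\cdot\frac1{M\sigma^3}.
\end{equation}

\paragraph{Step 2: a linear equation for $U$.}
Insert $G=m-m^2G-mHG$ into $U_{xv}$ and apply \eqref{ibp} to $\Phi=G_{yv}\wt G_{vx}$. With $a=m\wt m$ this gives $U=a+aSU+m\,\E Z$, where
\[
Z_{xv}=\delta_{xv}\wt g_v+(Sg)_xG_{xv}\wt G_{vx}+\wt g_x\sum_yS_{xy}G_{yv}\wt G_{vy}-\sum_y\cK_{xy}\big(G_{yv}\wt G_{vx}\big).
\]
Let $\Theta=S(1-aS)^{-1}$ and $\vartheta=\max_{x,v}|\Theta_{vx}|$. Then
\[
\Tr SU=a\Tr\Theta+m\,\E\sum_{x,v}\Theta_{vx}Z_{xv}.
\]
Each of the four parts of $Z$ contributes $\prec\vartheta N/(M\sigma^2)$ to the last sum:
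\begin{itemize}
\item For the first, $\Theta_{vv}$ is constant, and \eqref{law} applies with $t_v=1/N$.
\item For the second, use $(Sg)_x\prec1/(M\sigma)$ and $\sum_{x,v}|G_{xv}\wt G_{vx}|\lesssim N/\sigma$.
\item For the third, sum over $x$ first, using \eqref{law} with $t_x=\Theta_{vx}S_{xy}/\vartheta$. Then proceed as for the second.
\item For the fourth, \eqref{der} with $(r,s)=(x,y)$ gives $|\cK_{xy}(G_{yv}\wt G_{vx})|\lesssim M^{-1}S_{xy}\rho_v\wt\rho_v$ and $\sum_v\rho_v\wt\rho_v\lesssim1/\sigma$.
\end{itemize}
From $\Theta=S+aS^2(1-aS)^{-1}$, \eqref{sums} and \eqref{gap} we get
\[
N\vartheta\lesssim\frac NM+\sum_q\frac{\lambda(q)^2}{|1-a\lambda(q)|}\lesssim\cE\log M.
\]
The difference $\Tr SU-a\Tr\Theta$ is holomorphic in $w$, and $\partial_w(a\Tr\Theta)=\wt\mu\,\cT(a)$. Cauchy's estimate on the circle of radius $|\im w|/2$ around $w$ yields
\[
\partial_w\Tr SU-\wt\mu\,\cT(a)\prec\frac{\cE}{M\sigma^3}.
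\]
Together with \eqref{first}, \eqref{second} and $M\sigma^3\gtrsim M^{2\tau}$, this proves \eqref{main}.

\paragraph{Step 3: the test functions.}
Extend $\phi_j$ to $\mathbb{C}$ by $\phi_j(x+iy)=\sum_{k\leqslant\ell}\phi_j^{(k)}(x)(iy)^k/k!$, so that $|\bar\partial\phi_j|\lesssim|\phi_j^{(\ell+1)}(x)||y|^\ell$. Let $\Lambda$ be the segment $y=M^{-\tau/3}$, $|x|\leqslant M^{\tau/3}$; then $\int_\Lambda|\phi_j|=O(1)$. Apply the Cauchy--Pompeiu formula in the strip $|y|\leqslant M^{-\tau/3}$. The area integral and the boundary parts with $|x|>M^{\tau/3}$ are negligible, so
\[
NY_j=\frac2\pi\im\int_\Lambda\phi_j(\zeta_j)X(z_j)\,\rd\zeta_j,\qquad z_j:=2(E_j+\eta\zeta_j).
\]
For the same reason, Stokes's theorem lets us move $\Lambda$ down to the real axis in $\int_\Lambda\phi_j\Psi$, whenever $\Psi$ is holomorphic and bounded by a fixed power of $M$ in between.

With $A_j=\arcsin(z_j/2)$ we have
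\[
m(z_j)=ie^{iA_j},\qquad\mu(z_j)=\frac i{2\cos A_j}=\frac i{\pi\nu}(1+O(\omega)).
\]
In particular, \eqref{law} gives $\langle Y_j\rangle=2\pi\nu(1+O(\omega))$.

For the covariance, use $\im\alpha_1\im\alpha_2=\frac12\re(\alpha_1\bar\alpha_2-\alpha_1\alpha_2)$ and \eqref{main}. For $(z,w)=(z_1,z_2)$ we have $|1-m\wt m|\gtrsim1$, so this pair contributes $O(\cE)$ by \eqref{Tbound}. For $(z,w)=(z_1,\bar z_2)$ we have $m\wt m=e^{i(A_1-\bar A_2)}$, and \eqref{Tbound} shows that a factor $1+O(\omega)$ in front of $\cT$ costs $O(\cE)$. Therefore
\[
N^2\langle Y_1;Y_2\rangle=\frac2{\pi^4\nu^2}\re\int_\Lambda\!\int_\Lambda\phi_1(\zeta_1)\,\phi_2(\bar\zeta_2)\,\cT\big(e^{i(A_1-\bar A_2)}\big)\,\rd\zeta_1\,\rd\bar\zeta_2+O(\cE).
\]
The trace is holomorphic in $\zeta_1$ and $\bar\zeta_2$, and it obeys \eqref{Tbound} up to the real axis. Moving both contours there turns the double integral into $4\pi^2\Av\cT(e^{-i\theta})$. Division by $N^2\langle Y_1\rangle\langle Y_2\rangle$ proves Proposition~\ref{cov}.\qed

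\end{document}
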